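# Regional reachability of analytic targets for one-dimensional Riemann–Liouville diffusion with pointwise actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemann–Liouville time fractional diffusion equation of order $\alpha\in(0,1]$ on the unit interval, driven by $p$ pointwise actuators. We ask for the critical $h$ beyond which every odd 2-periodic target holomorphic in the strip $|\mathrm{Im}\,\zeta|<h$ can be reached exactly on a subregion $\omega$. The answer is $\cot(\pi\alpha/4)\,\tau_\omega$, where $\tau_\omega$ is a percolation threshold for partial rotations of a circle. This holds under a mild Diophantine condition if $\omega$ meets each of the $p+1$ intervals cut out by the actuators, and unconditionally otherwise. We prove that $\tau_\omega\ge|\omega|/p$, and that this bound is attained for intervals $\omega$ when $p\ge2$. For the whole interval and two actuators whose positions, together with 1, are rationally independent, a subtractive algorithm computes $\tau_\omega$. The optimal pairs of positions form a set of Lebesgue measure zero.

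## 1 Introduction

Time fractional diffusion equations model transport slowed down by long waiting times (Metzler & Klafter, 2000). Their approximate controllability is well understood (Fujishiro & Yamamoto, 2014), whereas the known results on null controllability are mostly negative (Lü & Zuazua, 2016; Chorfi, Et-tahri & Maniar, 2026).

In regional control the target is prescribed only on a subregion $\omega$ (El Jai et al., 1995). Ge, Chen and Kou (2016) developed this notion for Riemann–Liouville systems with finitely many actuators. In their Example 5.2, the Hilbert uniqueness method is used to steer a rod with a pointwise actuator to an arbitrary target in $L^2(\omega)$. That conclusion needs a restriction on the target, because the final state is analytic away from the actuator. This raises two questions. How analytic must targets be for given pointwise actuators to reach all of them on $\omega$? Where should the actuators be placed to make this requirement weakest?

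For the heat equation with boundary control, the reachable states are the holomorphic functions of a Bergman space on a square (Dardé & Ervedoza, 2018; Hartmann & Orsoni, 2021; see Glass, 2026, for the cost). For one interior actuator the moment method applies (Fattorini & Russell, 1971), and the arithmetic of its position matters (Dolecki, 1973). Circle rotations and small divisors also occur in the control of waves by point sources (Ammari & Sini, 2026). For several interior actuators we know of no sharp analyticity threshold, even when $\alpha=1$.

Theorem 8 gives this threshold, under a Diophantine condition when $\omega$ meets all the intervals cut out by the actuators. It is independent of the final time, and is the product of a function of the order and a number $\tau_\omega$ determined by $\omega$ and the actuators. Theorem 10 gives a lower bound that is sharp for intervals when $p\geq2$. For two actuators and the whole interval, Theorem 12 computes $\tau_\omega$ at rationally independent positions, and Theorem 14 shows that almost no placement is optimal.

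The number $\tau_\omega$ is defined through a system of partial isometries. The ideas behind Lemma 7, the count in Theorem 10 and the cut in Lemma 11 come from the theory of such systems (Levitt, 1993; Gaboriau, Levitt & Paulin, 1994). A related threshold appears in circle percolation (Meester & Nowicki, 1989). For $p=2$ our systems are akin to the symmetric systems of order three in Novikov's problem (Dynnikov, 2008; Skripchenko, 2010). A zero measure theorem for a three-parameter family of that kind is announced in Paris-Romaskevich (2021). Such a theorem does not decide what happens on a fixed two-parameter family, so we give a direct proof.

Section 2 states the problem and collects the analytic tools. Section 3 determines the critical width, Section 4 treats the placement of actuators, and Section 5 gives two examples.

## 2 Statement of the problem

Let $\Omega=(0,1)$, $b>0$, $0<\alpha\le1$ and $0=\sigma_0<\sigma_1<\dots<\sigma_p<\sigma_{p+1}=1$. Consider

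$$
\begin{cases}
{}_0D_t^\alpha z=z_{xx}+\sum_{i=1}^p u_i(t)\,\delta(x-\sigma_i)&\text{in }\Omega\times(0,b],\\
z(0,t)=z(1,t)=0,\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}z=z_0.
\end{cases}\tag{1}
$$

We take $z_0=0$ except in Remark 9. Targets and controls may be complex, and the real case follows by taking real and imaginary parts.

Put $e_j(t)=t^{\alpha-1}E_{\alpha,\alpha}(-j^2\pi^2t^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. These functions are positive and satisfy

$$\int_0^\infty e^{-st}e_j(t)\,dt=\frac1{s^\alpha+j^2\pi^2}\tag{2}$$

(Gorenflo et al., 2014). Hence for $j\ge1$ they are integrable, and (2) holds for $\mathrm{Re}\,s\ge0$. Define

$$K(x,t)=\tfrac12e_0(t)+\sum_{j\ge1}e_j(t)\cos j\pi x,\qquad F_u(x)=\int_0^bK(x,t)\,u(b-t)\,dt.$$

For bounded controls, the eigenfunction expansion of (1) reads

$$z(\cdot,b)=\sum_{i=1}^p\Delta_iF_{u_i},\qquad \Delta_iF(x):=F(x-\sigma_i)-F(x+\sigma_i).\tag{3}$$

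By Lemma 1, formula (3) defines the final state away from the actuators for all integrable controls.

Throughout, $\kappa=\cot(\pi\alpha/4)$. For an interval $J=(c-d,c+d)$, let

$$\Diamond(J)=\{\zeta\in\mathbb C:\ |\mathrm{Re}\,\zeta-c|+|\mathrm{Im}\,\zeta|/\kappa\le d\}.$$

**Lemma 1.** *For $u\in L^1(0,b)$, the even 2-periodic function $F_u$ extends holomorphically to $\{|\mathrm{Im}\,\zeta|<\kappa\operatorname{dist}(\mathrm{Re}\,\zeta,2\mathbb Z)\}$.*

**Proof.** Put $\mu=s^{\alpha/2}$. By (2) and the identity

$$\int_0^1\cosh(\mu(1-x))\cos j\pi x\,dx=\frac{\mu\sinh\mu}{\mu^2+j^2\pi^2},\tag{4}$$

the Laplace transform of $K(x,\cdot)$ is $\cosh(\mu(1-x))/(2\mu\sinh\mu)$ for $0<x<2$. On $\mathrm{Re}\,s=1$ we have $|\mathrm{Im}\,\mu|\le\mathrm{Re}\,\mu/\kappa$. So for $x$ in a compact subset of the interior of $\Diamond((0,2))$, this transform is $O(\exp(-c|s|^{\alpha/2}))$ with $c>0$. By Laplace inversion, $K$ is holomorphic in $x$ on that interior, and locally bounded uniformly for $t\in(0,b]$. ∎

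Let $\mathcal L$ be the union of the two rays $\arg\mu=\pm\pi\alpha/4$. For $\mu\in\mathcal L$, the function $v_\mu(t)=\exp(-\mu^{2/\alpha}t)$ has modulus one, and

$$\int_0^\infty e_jv_\mu\,dt=\frac1{\mu^2+j^2\pi^2},\qquad j\ge1.\tag{5}$$

**Lemma 2.** *Let $f$ be holomorphic near $\Diamond(J)$, where $J=(c-d,c+d)$. Then on $\overline J$*

$$f(x)=\int_{\mathcal L}\big[g_1(\mu)\cosh(\mu(x-c))+g_2(\mu)\sinh(\mu(x-c))\big]\,d\mu.$$

*Here $|g_k(\mu)|\le C\|f\|e^{-(d+\varepsilon)\mathrm{Re}\,\mu}$, where $\varepsilon>0$ is small and $\|f\|$ is the maximum of $|f|$ on $\Diamond((c-d-\varepsilon,c+d+\varepsilon))$. If $f$ is even, respectively odd, about $c$, one may take $g_2=0$, respectively $g_1=0$.*

**Proof.** Let $c=0$ and apply Cauchy's formula on the boundary of the larger rhombus. For each of its four sides there are a sign and a ray of $\mathcal L$ such that $\mathrm{Re}(\pm\mu\zeta)=(d+\varepsilon)\mathrm{Re}\,\mu$ for $\zeta$ on the side and $\mu$ on the ray. Insert $(\zeta-x)^{-1}=\pm\int e^{\mp\mu(\zeta-x)}d\mu$, integrated along that ray, and use Fubini's theorem. For the last assertion, take even or odd parts. ∎

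For $\alpha=1$, part (i) of the next lemma goes back to Schwartz (1943), and part (ii) is a variant of the theorem of Dardé and Ervedoza (2018).

**Lemma 3.** *(i) For each $v\in L^\infty(0,\infty)$ there is $u\in L^\infty(0,b)$ with $\int_0^be_j(t)u(b-t)\,dt=\int_0^\infty e_jv\,dt$ for all $j\ge1$.*

*(ii) If $F$ is holomorphic near $\Diamond((0,2))$ and $F(2-x)=F(x)$, then $F-F_u$ is constant on $[0,2]$ for some bounded $u$.*

**Proof.** Let $F$ be as in (ii), and let $g_1$ be given by Lemma 2. By (4) and (5), the function $v=\int_{\mathcal L}2\mu\sinh\mu\;g_1(\mu)\,v_\mu\,d\mu$ satisfies

$$2\int_0^1F(x)\cos j\pi x\,dx=\int_0^\infty e_jv\,dt\quad(j\ge1),\qquad \|v\|_\infty\le C\|F\|.\tag{6}$$

Thus (ii) follows from (i).

To prove (i), let $\gamma$ be the upward contour formed by the rays $\arg s=\pm3\pi/4$. For $|\arg t|<\pi/4$ put

$$F^t(x)=\frac1{2\pi\mathrm i}\int_\gamma e^{st}\Big[\frac{\cosh(\mu(1-x))}{2\mu\sinh\mu}-\frac1{2\mu^2}\Big]ds,\qquad\mu=s^{\alpha/2}.$$

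For $x$ in a compact subset of $\mathbb C$, the bracket differs from its limit at $s=0$ by $O(|s|^\alpha e^{C|s|^{1/2}})$. Also $\int_\gamma e^{st}ds=0$. So $F^t$ is entire, and on each compact set it is locally bounded in $t$ and is $O(t^{-1-\alpha})$ for $t\ge b$. By (4) and the inversion of (2), its cosine coefficients are the numbers $e_j(t)$.

Apply (6) to $F^t$. Every finite linear combination $\varphi$ of the $e_j$, $j\ge1$, then satisfies

$$|\varphi(t)|\le C(t)\,\|\varphi\|_{L^1(0,\infty)},$$

where $C(t)$ is locally bounded in the sector and $C(t)=O(t^{-1-\alpha})$ on $[b,\infty)$.

It follows that $\|\varphi\|_{L^1(0,\infty)}\le C\|\varphi\|_{L^1(0,b)}$. Otherwise there would be combinations $\varphi_n$ of norm one in $L^1(0,\infty)$ tending to zero in $L^1(0,b)$. By Montel's theorem and the identity theorem, a subsequence would tend to zero throughout the sector. Dominated convergence on $[b,\infty)$ would then give a contradiction.

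The functional $\varphi\mapsto\int_0^\infty\varphi v$ is therefore bounded for the norm of $L^1(0,b)$, and the Hahn–Banach theorem gives $u$. ∎

We call the intervals $(\sigma_i,\sigma_{i+1})$, $0\le i\le p$, the *cells*. Let $J=(\sigma_k,\sigma_l)\neq\Omega$. Put $J^*=(-\sigma_l,\sigma_l)$ if $k=0$, put $J^*=(\sigma_k,2-\sigma_k)$ if $l=p+1$, and put $J^*=J$ otherwise.

**Lemma 4.** *Let $f$ be odd and 2-periodic on $\mathbb R$, and holomorphic near $\Diamond(J^*)$. Then some bounded controls produce a final state that equals $f$ on $J$ and vanishes on each cell that is neither contained in $J$ nor adjacent to it.*

**Proof.** Write $J^*=(c-d,c+d)$. Lemma 2 represents $f$ on $J$ as an integral of the functions $w_\mu=\cosh(\mu(x-c))$ and $w_\mu=\sinh(\mu(x-c))$. Only the latter occur if $c\in\{0,1\}$.

Extend $w_\mu$ continuously to each adjacent cell by the solution of $w''=\mu^2w$ that vanishes at the far end of that cell, and extend it by zero beyond. Then $w_\mu(0)=w_\mu(1)=0$ and

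$$\mu^2w_\mu-w_\mu''=\sum_i a_i(\mu)\delta_{\sigma_i}\ \text{ in }\Omega,\qquad \|w_\mu\|_\infty+|a_i(\mu)|\le C(1+|\mu|)e^{d\,\mathrm{Re}\,\mu}.$$

By (5), the $j$th sine coefficient of $w_\mu$ is $\sum_i2\sin(j\pi\sigma_i)\int_0^\infty e_j\,a_i(\mu)v_\mu\,dt$. Integrating $a_i(\mu)v_\mu$ against the densities of Lemma 2 gives bounded functions on $(0,\infty)$. Lemma 3(i) turns them into the required controls. ∎

**Definition 5.** Let $\omega\subseteq\Omega$ have positive measure. A function is *reachable on $\omega$* if it equals (3) almost everywhere on $\omega$ for some controls in $L^2(0,b)$. Let $\mathcal A_h$ be the space of odd 2-periodic functions holomorphic in $|\mathrm{Im}\,\zeta|<h$. The *critical width* is

$$h_\omega=\inf\{h>0:\ \text{every }f\in\mathcal A_h\text{ is reachable on }\omega\}\in[0,\infty].$$

Equivalently, $\mathcal A_h$ consists of the series $\sum f_j\sin j\pi x$ with $f_j=O(e^{-\pi h'j})$ for every $h'<h$.

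## 3 The critical width of a suite of actuators

Let $\mathbb T=\mathbb R/2\mathbb Z$, and write $|m|$ for the distance from $m\in\mathbb T$ to $0$. A cell is *free* if it meets $\omega$ in a null set. Let $U\subset\mathbb T$ be the union of the closures of the free cells and of their images under $x\mapsto-x$. This set may be empty.

**Definition 6.** For $\tau>0$, let $\Gamma_\tau$ be the graph with vertex set $\mathbb T$ and edges

$$\{m-\sigma_i,\ m+\sigma_i\},\qquad |m|<\tau,\quad1\le i\le p.$$

Its connected components are called *clusters*. A cluster is *trapped* if it is finite and disjoint from $U$. We put

$$\tau_\omega=\sup\{\tau:\ \Gamma_\tau\text{ has a trapped cluster}\}.$$

The graphs increase with $\tau$, so a trapped cluster exists for every $\tau<\tau_\omega$.

**Lemma 7.** *Let $\tau>\tau_\omega$. There is an integer $N$ such that the following hold in $\Gamma_\tau$.*

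*(i) If $U\ne\emptyset$, every point is joined to $U$ by at most $N$ edges.*

*(ii) If $U=\emptyset$, every cluster is dense, and $x$ is joined to $x+2\sigma_i$ by at most $N$ edges for all $x$ and $i$.*

**Proof.** Write $\sim$ for connection in $\Gamma_\tau$. Fix $\tau'\in(\tau_\omega,\tau)$ and put $\varepsilon=\tau-\tau'$. A path of $\Gamma_\tau$ remains a path under small translations. A path of $\Gamma_{\tau'}$, translated by less than $\varepsilon$, is a path of $\Gamma_\tau$.

Suppose that the $\Gamma_{\tau'}$-cluster of $x$ is infinite. It then contains pairs $y,y+\eta$ with $\eta\in(0,\varepsilon/2)$ arbitrarily small. For $|\delta|<\varepsilon/2$, translation gives $x+\delta\sim y+\eta+\delta\sim x+\eta+\delta$. Hence

$$w\sim w+\eta\qquad\text{for all }w\in I_x:=(x-\varepsilon/2,\ x+\varepsilon/2).\tag{7}$$

In particular, the $\Gamma_\tau$-cluster of $x$ is dense in $I_x$.

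Let $W=U$ in case (i), and let $W$ be any open arc in case (ii). Let $V$ be the set of points joined to $W$. The boundary points of $U$ have the form $\pm\sigma_i$. Since $\sigma_i+m$ is adjacent to $-(\sigma_i-m)$ for small $m$, every point close to $U$ is in $U$ or adjacent to it. So in both cases each point of $V$ has a neighbourhood joined to $W$ by paths of bounded length. In particular, $V$ is open.

Let $x\in\overline V$. Its $\Gamma_{\tau'}$-cluster meets $U$ or is infinite. In the second case its $\Gamma_\tau$-cluster is dense near $x$, and so meets $V$. Either way $x\in V$. Thus $V=\mathbb T$. This gives the density in (ii), and by compactness it gives (i).

In case (ii), take $W=I_x$ for some $x$. By compactness there is $\rho>0$ such that each point is joined to $I_x$ by a path that survives all translations by less than $\rho$. Choosing $\eta<\rho$ in (7), we get $w\sim w+\eta$ for all $w\in\mathbb T$. The set of $m$ with $m-\sigma_i\sim m+\sigma_i$ is therefore invariant under translation by $\pm\eta$. It contains $(-\tau,\tau)$, so it is $\mathbb T$. Compactness again bounds the lengths of the paths. ∎

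The arithmetic of the positions also enters through

$$\beta=\limsup_{j\to\infty}\frac1{\pi j}\log\frac1{\max_i|\sin j\pi\sigma_i|}\in[0,\infty].$$

We have $\beta=0$ as soon as one $\sigma_i$ is irrational and not a Liouville number.

**Theorem 8.** *Let $0<\alpha\le1$ and $b>0$, and let $\omega\subseteq\Omega$ have positive measure.*

*(a) If $h<\kappa\tau_\omega$, some $f\in\mathcal A_h$ is not reachable on $\omega$, even with controls in $L^1(0,b)$.*

*(b) Suppose that either $U\neq\emptyset$ and $h>\kappa\tau_\omega$, or $U=\emptyset$ and $h>\kappa\tau_\omega+\beta$. Then every $f\in\mathcal A_h$ is reachable on $\omega$ with bounded controls.*

*In particular, if some cell is free or if $\beta=0$, then*

$$h_\omega=\cot(\pi\alpha/4)\;\tau_\omega.$$

**Proof.** (a) Choose $\tau>h/\kappa$ for which $\Gamma_\tau$ has a trapped cluster $O$, and fix $x_0\in O$. The function

$$f(\zeta)=\cot\tfrac\pi2(\zeta-x_0-\mathrm ih)+\cot\tfrac\pi2(\zeta+x_0+\mathrm ih)$$

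belongs to $\mathcal A_h$. Suppose that $f=\sum_i\Delta_iF_{u_i}$ almost everywhere on $\omega$. Both sides are odd, periodic and analytic in each cell. They therefore agree on $\mathbb T\setminus U$, apart from finitely many points. For small real $\zeta>0$ we obtain

$$\sum_{x\in O}f(x+\zeta)=\sum_i\Big[\sum_{m\in O-\sigma_i}F_{u_i}(m+\zeta)-\sum_{m\in O+\sigma_i}F_{u_i}(m+\zeta)\Big].$$

If $|m|<\tau$, then $m+\sigma_i\in O$ if and only if $m-\sigma_i\in O$. So all terms with $|m|<\tau$ cancel. By Lemma 1, the remaining terms are holomorphic for $|\mathrm{Re}\,\zeta|+|\mathrm{Im}\,\zeta|/\kappa<\tau$. The left side is meromorphic and has a pole at $\mathrm ih$, which lies in this rhombus. This is a contradiction.

(b) Choose $\tau>\tau_\omega$ and $y>\kappa\tau$, with $y<h$ if $U\ne\emptyset$ and $y<h-\beta$ if $U=\emptyset$. Put $g(\xi)=f(\xi+\mathrm iy)$ for $\xi\in\mathbb T$. We claim that

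$$g=\sum_i\Delta_iv_i+g_0,\tag{8}$$

where all functions are bounded, $v_i(m)=0$ for $|m|\ge\tau$, and $g_0$ vanishes outside $U$.

The *type* of a path is its sequence of moves $\pm2\sigma_i$. Let $\psi$ be bounded and vanish outside the set of starting points of paths of a given type, with total displacement $a$. Then $\psi(\cdot-a)-\psi$ has the form $\sum\Delta_iv_i$ with $v_i$ as above. Indeed, for a single move $\pm2\sigma_i$ one takes $v_i=\pm\psi(\cdot\mp\sigma_i)$, and the general case telescopes.

There are finitely many types of length at most $N$. If $U\ne\emptyset$, partition $\mathbb T$ according to the type of a path given by Lemma 7(i). This proves (8).

If $U=\emptyset$, write $f=\sum f_j\sin j\pi x$, and let $i(j)$ maximize $|\sin j\pi\sigma_i|$. Then $f=\sum_i\Delta_iG_i$, where

$$G_i(\zeta)=\sum_{j:\ i(j)=i}\frac{f_j\cos j\pi\zeta}{2\sin j\pi\sigma_i}$$

is holomorphic for $|\mathrm{Im}\,\zeta|<h-\beta$. So $g$ is a sum of differences between a bounded function and its translate by some $2\sigma_i$. Lemma 7(ii) now gives (8) with $g_0=0$.

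For bounded $\psi$ on $\mathbb T$, define

$$Q\psi(\zeta)=\frac1{4\mathrm i}\int_{\mathbb T}\cot\tfrac\pi2(\zeta-\xi-\mathrm iy)\,\psi(\xi)\,d\xi,\qquad Q^\pm\psi(\zeta)=Q\psi(\zeta)\pm Q\psi(-\zeta).$$

Cauchy's formula on the lines $\mathrm{Im}\,\zeta=\pm y$ and the oddness of $f$ give $f=Q^-g$ on $\mathbb R$. Since $Q$ commutes with translations, $Q^-\Delta_i=\Delta_iQ^+$. Therefore

$$f=\sum_i\Delta_iQ^+v_i+Q^-g_0.$$

The function $Q^+v_i$ is even and periodic, and holomorphic off the segments $[-\tau,\tau]\pm\mathrm iy+2\mathbb Z$. These miss $\Diamond((0,2))$ because $y>\kappa\tau$. By Lemma 3(ii) and (3), the sum over $i$ is a final state produced by bounded controls.

It remains to treat $Q^-g_0$ when $U\neq\emptyset$. This function is odd and periodic, and holomorphic off $U\pm\mathrm iy$. Let $J$ be the interval spanned by a maximal block of consecutive cells that are not free. Then $J^*$ misses $U$, so $\Diamond(J^*)$ misses $U\pm\mathrm iy$. Apply Lemma 4 to each such $J$ and add the controls. The cells adjacent to a block are free, so the resulting state equals $Q^-g_0$ almost everywhere on $\omega$. ∎

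**Remark 9.** (1) For $\alpha<1$, the numbers $e_j(b)$ are positive and comparable to $j^{-4}$ (Gorenflo et al., 2014). The free evolution at time $b$ is thus a bijection of $\mathcal A_h$. So $h_\omega$ is also the threshold for steering every $z_0\in\mathcal A_h$ to zero on $\omega$ at time $b$.

(2) A vibrating string with fixed ends has the form $w(x,t)=\varphi(t+x)-\varphi(t-x)$, with $\varphi$ a function on $\mathbb T$. It vanishes at all $\sigma_i$ for $|t|<\tau$ exactly when $\varphi$ is constant on the clusters of $\Gamma_\tau$. For $\tau>\tau_\Omega$, Lemma 7(ii) forces a continuous such $\varphi$ to be constant. For $\tau<\tau_\Omega$, equal narrow bumps around the points of a trapped cluster of a slightly larger graph give a nonconstant one. Hence $2\tau_\Omega$ is the critical time for determining the motion of a string from sensors at the $\sigma_i$.

## 4 An approach for optimal actuator placement

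**Theorem 10.** *For every placement of $p$ actuators, $\tau_\omega\ge|\omega|/p$, and hence $h_\omega\ge\kappa|\omega|/p$. Suppose that $\omega$ is an interval, and that either $p\ge2$ or $\omega$ has $0$ or $1$ as an endpoint. Then some placement gives $h_\omega=\kappa|\omega|/p$.*

**Proof.** Let $\tau>\tau_\omega$. Take $W=U$ if $U\ne\emptyset$, and otherwise let $W$ be an arbitrarily short open arc. By Lemma 7, we can assign measurably to each $x\notin W$ the first edge of a shortest path to $W$. Distinct points receive distinct edges. The map from $x$ to the pair $(i,m)$ describing its edge is thus an injective piecewise translation. Therefore $2-|W|\le2p\tau$. Since $|U|\le2-2|\omega|$, the lower bound follows.

Let $\omega=\Omega$. Take an irrational $s$, and place the actuators at the $p$ points of $\Omega$ congruent to $\pm(s+2k/p)$ modulo 2, for $0\le k<p$. If $\tau>1/p$, then for each $x$ there is $k$ with $|x+s+2k/p|<\tau$. So $x$ is adjacent to a point congruent to $x+2s$ modulo $2/p$. All clusters are then infinite, and $\tau_\Omega=1/p$. If $s$ is algebraic, then $\beta=0$ and Theorem 8 applies.

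For any other interval we may assume, by symmetry, that $\omega=(c,d)$ with $d<1$. Put $\eta=(d-c)/p$.

- If $c=0$, use the positions $d-k\eta$ for $0\le k\le p-1$.
- If $c>0$, use the positions $d-k\eta$ for $0\le k\le p-2$, together with $c$.

Let $\tau>\eta$, and let $V=-V$ be the set of points joined to $U$. Each $x\in[d-\eta,d)$ is adjacent to $x+2(1-d)$, and repeating this move leads into $[d,2-d]\subset U$. So $[d-\eta,d]\subset V$. Likewise $[c,c+\eta]\subset V$ if $c>0$. For $|m|\le\eta$, we have $\sigma_i+m\in V$ if and only if $\sigma_i-m\in V$. Reflecting successively in the remaining actuators gives $V=\mathbb T$. Hence $\tau_\omega=\eta$, and Theorem 8 applies because a cell is free. ∎

For the rest of this section, $p=2$ and $\omega=\Omega$, so the best value of $\tau_\Omega$ is $1/2$. The results apply equally to any $\omega$ with no free cell.

**Algorithm.** Start from

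$$(x_1,x_2,r,\ell)=\Big(\frac{1+\sigma_1+\sigma_2}2,\ \frac{1+\sigma_1-\sigma_2}2,\ \frac12,\ 1\Big)$$

and repeat the following step.

1. Reduce $x_1$ and $x_2$ modulo $\ell$, so that $X=(x_1,x_2,r)\in[0,\ell]^3$.
2. Among the vertices $(0,0,0)$, $(\ell,\ell,0)$, $(\ell,0,\ell)$, $(0,\ell,\ell)$, let $v$ minimize $d=\|X-v\|_1$. If $d\ge\ell$, stop.
3. Replace $X$ by the vector of absolute values of the coordinates of $X-v$. Then replace $\ell$ by $\ell-x_1-x_2$.

The inequalities $0<r<\ell$ persist. Each completed step has the form

$$x_i=a_i\ell+\epsilon_ix_i',\qquad \ell=\ell'+x_1'+x_2',\qquad r'=\begin{cases}r,&\epsilon_1=\epsilon_2,\\ \ell-r,&\epsilon_1\ne\epsilon_2,\end{cases}\tag{9}$$

with signs $\epsilon_i$ and integers $a_i\ge0$ such that $a_i+\epsilon_i\ge0$. The change from $(\ell,x_1,x_2)$ to $(\ell',x_1',x_2')$ is unimodular.

Let $\Gamma(\ell;y_1,y_2;\rho_1,\rho_2)$ be the graph on $\mathbb R/2\ell\mathbb Z$ whose edges of type $i$ are $\{m-y_i,m+y_i\}$, $|m|<\rho_i$. Call it *percolating* if all but countably many of its clusters are infinite. This property is unchanged if we exchange the indices, change the sign of some $y_i$, or add $(\ell,\pm\ell)$ to $(y_1,y_2)$. The last operation rotates the graph by $\ell$.

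**Lemma 11.** *Let $0<y_1,y_2<\ell$, $\rho_1+y_1>\ell$ and $\rho_1+y_1\ge\rho_2+y_2$. Then $\Gamma(\ell;y_1,y_2;\rho_1,\rho_2)$ is percolating if and only if $\Gamma(y_1;\ell,y_2;\rho_1+y_1-\ell,\rho_2)$ is.*

**Proof.** Discard the countable group generated by $\ell,y_1,y_2$, and represent the circle by $(-\ell,\ell)$. The edges of type 1 with $|m|<\ell-y_1$ join exactly the pairs $x,x+2y_1$ in this interval. Contracting them is the projection onto $\mathbb R/2y_1\mathbb Z$, which has finite fibres.

By symmetry, it suffices to follow the other edges with $0<m<\ell$. An edge of type 1 with $m>\ell-y_1$ joins $m-y_1$ to $m+y_1-2\ell$. It projects to $\{m'+\ell,m'-\ell\}$, where $m'=m+y_1-\ell$. These are the new edges of type 1.

An edge of type 2 with $m<\ell-y_2$ projects to $\{m-y_2,m+y_2\}$. If $m>\ell-y_2$, it projects to $\{m-y_2,m+y_2-2\ell\}$. In this case $0<m+y_2-\ell<\rho_1+y_1-\ell$, so a new edge of type 1 joins $m+y_2-2\ell$ to $m+y_2$. We may therefore replace the projected edge by $\{m-y_2,m+y_2\}$ without changing the clusters. ∎

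**Theorem 12.** *Let $p=2$, and let $1,\sigma_1,\sigma_2$ be linearly independent over $\mathbb Q$. If the algorithm stops, then $\tau_\Omega=\frac12+d-\ell$, with the final values of $d$ and $\ell$. Otherwise $\tau_\Omega=\frac12$.*

**Proof.** To a quadruple $(x_1,x_2,r,\ell)$ attach

$$y_1=\ell-x_1-x_2,\qquad y_2=x_2-x_1,\qquad r_1=\ell-r,\qquad r_2=r.$$

Let $\theta$ be the infimum of the $\delta>0$ for which $\Gamma(\ell;y_1,y_2;r_1+\delta,r_2+\delta)$ is percolating. The numbers $\ell,y_1,y_2$ remain rationally independent throughout the algorithm.

Initially $y_i=-\sigma_i$, and this graph is $\Gamma_{1/2+\delta}$. If $O$ is a finite cluster of $\Gamma_\tau$ and $\tau'<\tau$, then each small translate of $O$ is a union of clusters of $\Gamma_{\tau'}$. Thus $\Gamma_\tau$ is percolating for $\tau>\tau_\Omega$, and is not for $\tau<\tau_\Omega$. Since $\tau_\Omega\ge1/2$, we have initially $\theta=\tau_\Omega-1/2$.

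We next show that a step preserves $\theta$. Subtracting $\ell$ from some $x_i$ adds $(\ell,\pm\ell)$ to $(y_1,y_2)$. The replacement of $X$ in item 3 only changes signs of the $y_i$ and possibly exchanges the indices. Neither operation alters $\theta$. Afterwards $x_1+x_2+r<\ell$, so

$$r_1+y_1>\ell>r_2+|y_2|.$$

Lemma 11 then applies for every $\delta>0$, with new length $\ell'=y_1$. Since $\ell\equiv-(\ell'-x_1-x_2)$ modulo $2\ell'$, it yields the graph attached to $(x_1,x_2,r,\ell')$.

Suppose that the algorithm stops. The four distances in item 2 are $\ell+r_2\pm y_1$ and $\ell+r_1\pm y_2$. After changing signs and indices, we may assume that $y_1,y_2>0$ and

$$0\le d-\ell=\ell-r_1-y_1\le\ell-r_2-y_2.$$

If $\delta<d-\ell$, the points near $\ell$ are isolated. If $\delta>d-\ell$, Lemma 11 applies. As $r_2\ge y_1$, the new graph contains the whole rotation by $2y_2$ of $\mathbb R/2y_1\mathbb Z$, so it is percolating. Hence $\theta=d-\ell$.

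If the algorithm never stops, then $\ell\to0$. Otherwise (9) would give $x_i\to0$, then $a_i=0$ eventually, and so $x_i=0$, which is impossible. For $\delta>\ell$ all edges are present and the graph is percolating. So $\theta\le\ell$ at every step, and $\theta=0$. ∎

To show that the algorithm stops almost surely, we make it homogeneous. Let the initial vector $H=(\ell,x_1,x_2)$ range over the cone $0<x_1,x_2<2\ell$, with $r=\ell/2$. Let $q(H)$ be the initial value of $\ell$. For a subcone $E$, write $|E|$ for the volume of $E\cap\{q\le1\}$. We ignore the countably many rational planes.

A *word* $w$ is a finite nonempty sequence of formal steps (9), with $a_i\le2$ and $a_i+\epsilon_i\le2$ in the first step. It defines unimodular coordinates, again written $(\ell,x_1,x_2)$, in which

$$r=c_0\ell+c_1x_1+c_2x_2,\qquad q=q_0\ell+q_1x_1+q_2x_2.$$

By (9), the coefficients change in one step according to

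$$q_0'=q_0+a_1q_1+a_2q_2,\qquad q_i'=q_0'+\epsilon_iq_i,\tag{10}$$

and, with $\gamma=c_0+a_1c_1+a_2c_2$,

$$(c_0',c_1',c_2')=\begin{cases}(\gamma,\ \gamma+\epsilon_1c_1,\ \gamma+\epsilon_2c_2),&\epsilon_1=\epsilon_2,\\ (1,1,1)-(\gamma,\ \gamma+\epsilon_1c_1,\ \gamma+\epsilon_2c_2),&\epsilon_1\ne\epsilon_2.\end{cases}\tag{11}$$

For every word, the $q_k$ are positive and the $c_k$ lie in $\frac12\mathbb Z$. By unimodularity, the $c_k$ are never all integers. Define the convex cones

$$P(w)=\{x_1,x_2>0,\ 0<r<\ell\},\qquad T(w)=\{\ell>0,\ 0<r-\ell<2\min(x_1,x_2)\}.$$

Reading (9) backwards shows that $P(w)$ is the set of points whose first steps are those of $w$. In the same way, the points of $T(w)$ follow all steps of $w$ but the last. They then stop, because their four distances exceed the side $\ell+x_1+x_2$ of the cube by the positive amounts

$$r-\ell,\qquad r+\ell,\qquad 2x_1-(r-\ell),\qquad 2x_2-(r-\ell).$$

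A point therefore lies in at most four cones $T(w)$, one for each vertex, and

$$\sum_w|T(w)|<\infty.\tag{12}$$

Call a step *idle* if $a_1=a_2=0$. Such a step changes only $\ell$, and it occurs exactly when $\ell-r>x_1+x_2$. Put $x_-=\min(x_1,x_2)$, $x_+=\max(x_1,x_2)$ and $\nu=\min(x_+,\ell)$. Below, $\{i,j\}=\{1,2\}$.

**Lemma 13.** *For almost every $H$ at which the algorithm never stops, the following hold.*

*(i) $x_-/\nu\to0$.*

*(ii) For each $M$, only finitely many steps have $a_j\ge1$ and lead to $x_j<x_i$ and $|c_j|\le M(1+|c_0|+|c_i|)$.*

**Proof.** Fix an integer $M\ge1$. Constants $C$ depend only on $M$. Let $\overline T(w)$ be defined by the weak forms of the inequalities for $T(w)$. We use the following fact.

(G) Suppose that for each $H$ in a cone $E$ there is $Y\in\overline T(w)$ with $H+Y\in\overline T(w)$ and $q(Y)\le Cq(H)$. Then $|E|\le20(1+C)^3|T(w)|$.

Indeed, $E\cap\{q\le1\}\subset B-B$ for $B=\overline T(w)\cap\{q\le1+C\}$. For convex $B\subset\mathbb R^3$ one has $\operatorname{vol}(B-B)\le20\operatorname{vol}B$ (Rogers & Shephard, 1957).

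*Step 1. The sets $W_M(w)=\{H\in P(w):\ \ell-r\le Mx_-,\ \nu\le Mx_-\}$ satisfy $\sum_w|W_M(w)|<\infty$.*

Let $H\in W_M(w)$, and let $g$ be the value of $\ell-r$ at $H$.

Suppose first that the form $r-\ell$ has a positive coefficient. This coefficient is at least $1/2$. Let $e$ be the corresponding basis vector. Choose $t\le2(M+1)g$ so that $r-\ell$ takes the value $g$ at $Y=MH+te$. Then $Y$ and $H+Y$ lie in $\overline T(w)$. Each coordinate of $H$ is at least $g/M$, so $q(Y)\le Cq(H)$. By (G), $|W_M(w)|\le C|T(w)|$.

Otherwise $c_1,c_2\le0$ and, as $r>0$, $c_0\in\{\frac12,1\}$. From

$$g=(1-c_0)\ell+|c_1|x_1+|c_2|x_2\le Mx_-$$

we get $|c_1|,|c_2|\le M$. So only finitely many triples $c$ occur. Put $\ell_k=\ell-k(x_1+x_2)$. For each such triple there is $k\geq1$ for which the open cone

$$T=\{\ell_k>0,\ 0<r-\ell_k<2x_-\}$$

is nonempty, as the following two cases show.

- If $c_0=\frac12$, then $r-\ell_k=-\frac12\ell_k+\sum_i(c_i+\frac k2)x_i$. Take $x_1=x_2=1$ and $k$ large, and adjust $\ell_k$.
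- If $c_0=1$, then $r-\ell_k=\sum_i(c_i+k)x_i$. This form is not zero, because $c_1$ and $c_2$ are not both integers. Choose $k$ with $0\le c_1+c_2+2k<2$, a suitable $(x_1,x_2)$ near $(1,1)$, and $\ell$ large. In this case $(1,0,0)\in\overline T$.

Fix a point $e\in T$ for each triple. If $c_i\ne0$, then $r>0$ gives $x_i<2\ell$, and we put $n_i=0$. If $c_i=0$, put $n_i=\lfloor x_i/\ell\rfloor$. In the coordinates $(\ell,\,x_1-n_1\ell,\,x_2-n_2\ell)$ the form $r$ has the same coefficients. In these coordinates $T$ is the cone $T(w')$, where $w'$ consists of $w$, the step with $a_i=n_i$ and $\epsilon_i=1$, and $k-1$ idle steps.

The last two coordinates of $H$ are now at most $2\nu$. If $c_0=\frac12$, we also have $\ell\le2M\nu$. Hence $H+C\nu e\in\overline T$ in both cases. Moreover $q(\nu e)\le Cq(H)$, since $\nu\le\ell$ and $\nu\le Mx_-$. By (G), the part of $W_M(w)$ with given $(n_1,n_2)$ has measure at most $C|T(w')|$. Since $k$ is bounded, each $w'$ arises from boundedly many $w$. Step 1 now follows from (12).

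*Step 2. The sets $V_M(w)=\{H\in P(w):\ \nu\le Mx_-\}$ have summable measures over the words whose last step is not idle.*

Let $H\in V_M(w)$. If $\ell\le Mx_-$, then $H\in W_M(w)$. Otherwise $x_+\le Mx_-$, and idle steps follow until $\ell-r\le x_1+x_2\le2Mx_-$. In either case $H\in W_{2M}(w')$, where $w'$ is $w$ followed by idle steps. The word $w'$ determines $w$, so Step 1 applies.

By the Borel–Cantelli lemma, Step 1 gives $x_-/\ell\to0$ almost everywhere. Step 2 gives $x_-/x_+\to0$, since runs of idle steps are finite and do not change $x_1,x_2$. This proves (i).

*Step 3. Proof of (ii).*

Let the last step of $w$ have $a_j\ge1$, and let $|c_j|\le M(1+|c_0|+|c_i|)$. By (10), $q_j\le2q_0$. Put $\eta=1/(100M)$ and

$$E=\{H\in P(w):\ x_j\le\eta\min(x_i,\ell)\}.$$

We show that $|E|\le27\,|V_{4/\eta}(w)|$. Then (ii) follows from (i), Step 2 and the Borel–Cantelli lemma.

Let $H\in E$ and $\delta=\operatorname{dist}(c_0,[0,1])$. From $0<r<\ell$ we get $\delta\ell\le|c_i|x_i+|c_j|x_j$. If $\delta>0$, then $\delta\ge\frac12$ and $1+|c_0|\le5\delta$, so $|c_j|x_j\le(5\delta\ell+|c_i|x_i)/100$. Thus in all cases

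$$\delta\ell\le2|c_i|x_i.\tag{13}$$

If $c_i=0$, then (13) gives $c_0\in\{0,\frac12,1\}$, and $|c_j|\le2M$. The condition $0<c_0+c_jx_j/\ell<1$ holds at $H$, so it holds whenever $0<x_j/\ell<1/(4M)$. In this case, increase $x_j$ by $\eta\nu$, keeping $\ell$ and $x_i$ fixed.

If $c_i\ne0$, then $|c_i|\ge\frac12$, and (13) gives

$$|c_j|\,\nu\le M(2+\delta+|c_i|)\,\nu\le7M|c_i|x_i.$$

Consider the line through $H$ on which $\ell$ and $r$ are constant. Along it, a change of $x_j$ by at most $2\eta\nu$ changes $x_i$ by less than $x_i/2$. Let $\nu_0\in[\nu/2,2\nu]$ be the value of $\min(x_i,\ell)$ at the point of the line where $x_j=0$. In this case, move along the line so as to increase $x_j$ by $\eta\nu_0$.

In both cases the map is homogeneous, and it translates each line of a parallel family along itself. It is therefore injective and preserves volume. It sends $E$ into $V_{4/\eta}(w)$. Since $q_j\le2q_0$, it multiplies $q$ by at most 3. This gives the claimed bound. ∎

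**Theorem 14.** *For $p=2$, the set of pairs $(\sigma_1,\sigma_2)$ with $\tau_\Omega=1/2$ has Lebesgue measure zero. Thus $h_\Omega>\kappa/2$ for almost every pair, although the minimum of $h_\Omega$ over all pairs is $\kappa/2$.*

**Proof.** Since the $c_k$ are not all integers, the equality $d=\ell$ occurs only on rational planes. By Theorems 8, 10 and 12, it therefore suffices to show that no infinite run of the algorithm has both properties in Lemma 13. Suppose that one does, and consider only sufficiently late steps.

Let $x_i$ be the smaller coordinate before a step, so that $x_i<\ell/2$. By (9) there are two possibilities:

- $a_i=0$ and $x_i'=x_i$;
- $(a_i,\epsilon_i)=(1,-1)$ and $x_j'<\ell-x_i'=x_i<x_i'$.

Call the step a *switch* if $x_j'<x_i'$. Between switches, the smaller coordinate has $a_i=0$ and is constant. As $x_-<\ell\to0$, there are infinitely many switches.

At a switch, $x_j'<x_i<x_j$ in both cases, so $a_j\ge1$. By (11), $|c_j'-c_0'|=|c_j|$. Lemma 13(ii) with $M=2$ therefore gives

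$$1+|c_0'|+|c_i'|<|c_j|.\tag{14}$$

The number $c_0+a_jc_j$ equals $\gamma$ in the first case and $\gamma+\epsilon_ic_i$ in the second. By (11) and (14), its modulus is less than $|c_j|$. Since $a_j\ge1$, we conclude that

$$c_0c_j<0.\tag{15}$$

Attach to this switch the positive half-integer $N=|c_j|$, and put $N_1=\max(1,|c_i'|)$. By (14), $N_1<N$. We claim that the implication

$$c_0c_i<0\ \Longrightarrow\ |c_i|\le N_1\tag{16}$$

holds from just after this switch until just before the next one.

It holds at the start. Each intermediate step has $a_j=0$ and $\epsilon_j=1$. Suppose that such a step leads to $c_0'c_i'<0$. Then $|c_i'|<|c_i'-c_0'|=|c_i|$, which settles the case $c_0c_i<0$.

If instead $c_0c_i\ge0$, the numbers $c_0+a_ic_i$ and $c_0+(a_i+\epsilon_i)c_i$ do not have opposite signs. By (11), we must then have $\epsilon_i=-1$, and 1 must lie strictly between these two numbers. Hence $c_i>0$ and $0\le c_0+(a_i-1)c_i<1$, which gives $0<c_i'\le1$. This proves (16).

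At the next switch the indices exchange their roles. By (15) and (16), the half-integer attached to that switch is at most $N_1<N$. We obtain an infinite strictly decreasing sequence of positive half-integers, which is impossible. ∎

## 5 Examples

**Example 5.1.** Take one actuator at $\sigma$, as in Example 5.2 of Ge, Chen and Kou (2016). The number $\tau_\omega$ depends on $\omega$ only through the set of free cells. Theorem 8 and the proof of Theorem 10 give the following values.

| Region | Condition on $\sigma$ | $h_\omega$ |
|---|---|---|
| $\omega\subset(0,\sigma)$ | none | $\kappa\sigma$ |
| $\omega\subset(\sigma,1)$ | none | $\kappa(1-\sigma)$ |
| positive measure on both sides of $\sigma$ | $\beta=0$ | $\kappa$ |
| positive measure on both sides of $\sigma$ | $\sigma$ rational | $\infty$ |

For $\omega=[1/4,3/4]$, the best single actuator sits at an endpoint of $\omega$ and gives $3\kappa/4$. Every position in the interior of $\omega$ gives at least $\kappa$. With an actuator at each endpoint, the width drops to $\kappa/4$.

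**Example 5.2.** Take two actuators and $\omega=\Omega$. For $(\sigma_1,\sigma_2)=(\sqrt2-1,\sqrt3-1)$, two steps of the algorithm lead to

$$\Big(\frac{\sigma_1+\sigma_2-1}2,\ \frac{1-3\sigma_1+\sigma_2}2,\ \frac12-\sigma_1,\ 1-\sigma_2\Big).$$

The algorithm then stops, with $v=(0,\ell,\ell)$. Hence

$$h_\Omega=\kappa\,(3\sigma_1-\sigma_2)\approx0.5106\,\kappa.$$

By the proof of Theorem 10, every symmetric pair $(s,1-s)$ with $s$ irrational has $\tau_\Omega=1/2$. There are also optimal pairs that satisfy no rational relation. Let $\lambda\approx0.2956$ be the real root of $\lambda^3+\lambda^2+3\lambda=1$, put $L=9+4\lambda+3\lambda^2$, and take

$$\sigma_1=\frac{2+\lambda+\lambda^2}L\approx0.2282,\qquad\sigma_2=\frac{5+3\lambda+2\lambda^2}L\approx0.5804.$$

The cubic is irreducible, and $1,\sigma_1,\sigma_2$ are rationally independent. After three steps the quadruple is

$$L^{-1}\big(1,\ \lambda,\ \tfrac12(1+\lambda)^2,\ 1+\lambda^2\big).$$

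Two further steps multiply it by $\lambda$ and exchange $x_1$ and $x_2$. The algorithm is symmetric under this exchange, so it never stops. Since $\beta=0$, we get $h_\Omega=\kappa/2$.

## 6 Conclusions

For pointwise actuators on an interval, the critical width is $\cot(\pi\alpha/4)\,\tau_\omega$ whenever some cell is free or $\beta=0$. In these cases, slower diffusion demands more analytic targets, but the ranking of placements depends on neither the order nor the final time. On the whole interval, $p$ well-placed actuators attain the width $\cot(\pi\alpha/4)/p$. For $p=2$, the placements that do so form a null set.

Three questions are left open. We have not treated the endpoint $h=h_\omega$. When no cell is free and $\beta>0$, we have proved only that $\kappa\tau_\omega\le h_\omega\le\kappa\tau_\omega+\beta$. We have also not determined the size of the set of optimal placements for $p\ge3$.
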